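# EXACT MINIMAX CONSTANTS FOR POINTWISE DECONVOLUTION OVER HÖLDER CLASSES, WITH SECOND-ORDER TERMS FOR SUPERSMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

Fan (1991) found the order of the minimax mean squared error for estimating a Hölder density, or one of its derivatives, at a point from observations with additive errors of known distribution. We determine the exact asymptotics of this risk when the error characteristic function has no zeros and satisfies decay conditions on its modulus and first derivative. For supersmooth errors of order $\beta$, the leading constant is the sharp constant in a Bohr–Favard inequality. If the smoothness $k$ of the density is at least $\beta-1$, we also find the coefficient of the relative correction $\log\log n/\log n$, with remainder $O(1/\log n)$. This determines the sample size needed for a given accuracy up to a bounded factor. If $k<\beta-1$, the relative correction is instead negative and of exact order $(\log n)^{-(k+1)/\beta}$. For ordinary smooth errors and a positive Hölder exponent, the normalized risk converges to the minimax risk of a Gaussian white noise problem.

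*Key words and phrases.* Deconvolution, exact constant, second-order minimax risk, Hölder class, Bohr–Favard inequality, sample complexity.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with known law $\mu$ and characteristic function $\phi$. For an integer $m\ge0$ and $0\le\alpha\le1$ put

$$[u]_{m,\alpha}=\sup_{x\ne y}\frac{|u^{(m)}(x)-u^{(m)}(y)|}{|x-y|^\alpha},\qquad \mathcal C=\{f\in C^m(\mathbb R): f\text{ is a density},\ [f]_{m,\alpha}\le B\}.$$

Throughout, $B>0$, $k=m+\alpha>0$, and $l$ is an integer with $-1\le l<k$. We write $f^{(-1)}$ for the distribution function. The subject of this paper is

$$R_n=\inf_{\hat\theta}\sup_{f\in\mathcal C}E_f\big(\hat\theta-f^{(l)}(x_0)\big)^2. \tag{1.2}$$

Building on Carroll and Hall (1988), Stefanski and Carroll (1990) and Zhang (1990), Fan (1991) obtained the order of $R_n$ for $l\ge0$. It is $(\log n)^{-2(k-l)/\beta}$ for supersmooth errors, where $|\phi(t)|$ decays like $\exp(-|t|^\beta/\gamma)$. It is $n^{-2(k-l)/(2k+2\beta+1)}$ for ordinary smooth errors, where $|\phi(t)|\asymp|t|^{-\beta}$. In the first case the missing constant matters greatly, since changing it by a fixed factor amounts to replacing $n$ by a power of $n$. Even the exact constant determines the required sample size only up to a factor $n^{o(1)}$.

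Rates have since been found for other functionals and losses [Butucea and Comte (2009), Dattner, Goldenshluger and Juditsky (2011), Lounici and Nickl (2011), Dattner and Reiser (2013)] and for characteristic functions with zeros [Belomestny and Goldenshluger (2021), Goldenshluger and Kim (2021)]. The closest results on exact constants concern classes defined by a quadratic form in the Fourier transform. Efromovich (1997) treats periodic Sobolev classes, and Butucea and Tsybakov (2008) treat infinitely differentiable densities. Golubev and Khasminskii (1999) obtain second-order results over ellipsoids for related white noise problems. For Hölder classes, the theory of linear functionals [Donoho and Liu (1991), Donoho and Low (1992), Donoho (1994)] gives the pointwise risk in Gaussian models within a factor $5/4$. We know of no published determination of the leading constant of (1.2), or of its second term.

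Our results are as follows. Suppose that $\phi$ has no zeros, that $|\phi(t)|\asymp t^{\beta_0}\exp(-t^\beta/\gamma)$, and that $\phi'$ obeys the corresponding bound; these are conditions (E1) and (E2) below. If $k\ge\beta-1$, then

$$R_n=B^2\kappa^2\Big(\frac{\gamma\log n}{2}\Big)^{-2(k-l)/\beta}\Big\{1+\frac{2(k-l)p}{\beta^2}\,\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big)\Big\}, \tag{1.3}$$

where

$$p=2k+1-2\beta-(\beta-1)_+-2\beta_0. \tag{1.4}$$

The constant $\kappa$ is defined in (2.1) and is explicit when $k$ is an integer. If $k<\beta-1$, the factor in braces becomes $1-\epsilon_n$ with $\epsilon_n\asymp(\log n)^{-(k+1)/\beta}$. For normal errors, the second term therefore changes its nature at Lipschitz smoothness.

For ordinary smooth errors with $t^\beta|\phi(t)|\to A$, under condition (G) below and for $\alpha>0$ and $l\ge0$, we prove that

$$R_n\sim\rho B^2\Big(\frac{M}{A^2B^2n}\Big)^{2(k-l)/(2k+2\beta+1)},\qquad M=\sup_{f\in\mathcal C}(f*\mu)(x_0). \tag{1.5}$$

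Here $\rho$ is the minimax risk, over all estimators, in the Gaussian problem (2.6). It depends only on $m,\alpha,l$ and $\beta$.

The main obstacle to (1.3) is that, for $0<\alpha<1$, we have no formula for the extremal function or the optimal kernel. The second term nevertheless depends on how the Fourier transform of that kernel behaves at the ends of its support. We show that optimality alone forces it to vanish there at least linearly.

Section 2 gives the estimators and upper bounds, and Section 3 the lower bounds. Section 4 contains remarks, and Section 5 the proofs.

## 2. Kernel estimators and upper bounds

By translation we take $x_0=0$. We write $\hat u(t)=\int e^{itx}u(x)\,dx$, and call the support of $\hat u$, in the sense of distributions, the spectrum of $u$. Let $C_b^\infty$ be the space of real functions that are bounded together with all their derivatives. Let $\mathcal G$ consist of those $g\in C_b^\infty$ whose spectrum does not meet $(-1,1)$. With $r=m-l$, define

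$$\kappa=\kappa_{r,\alpha}=\sup\{g(0):g\in\mathcal G,\ [g]_{r,\alpha}\le1\}. \tag{2.1}$$

For $\alpha\in\{0,1\}$ this constant is given by Hörmander's (1954) extension of the inequalities of Bohr and Favard. It states that if $g\in\mathcal G$, $j\ge1$ and $-a\le g^{(j)}\le b$, then $g$ lies between the extreme values of the $2\pi$-periodic function of mean zero whose $j$th derivative equals $b$ on one arc and $-a$ on the complementary arc. Mollifications of these periodic functions belong to $\mathcal G$. Hence

$$\kappa_{r,1}=\frac4\pi\sum_{j\ge0}\frac{(-1)^{jr}}{(2j+1)^{r+2}},\qquad \kappa_{r,0}=\frac{(2\pi)^r}{(r+1)!}\Big(\max_{[0,1]}\mathsf B_{r+1}-\min_{[0,1]}\mathsf B_{r+1}\Big),$$

where $\mathsf B_j$ is the Bernoulli polynomial. For instance, $\kappa_{0,1}=\pi/2$, $\kappa_{1,1}=\pi^2/8$ and $\kappa_{1,0}=\pi/4$. The proofs do not use these values.

Lemma 5.3 provides an even integrable kernel $K$ with $\int K=1$ such that

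$$\Big|u(0)-\int uK\Big|\le\kappa[u]_{r,\alpha}\ \text{ for all bounded }u\in C^r,\qquad |\hat K(t)|\le C(1-|t|)_+. \tag{2.2}$$

Fix $\beta,\gamma>0$ and $\beta_0\in\mathbb R$, and put $\Phi(t)=t^{\beta_0}\exp(-t^\beta/\gamma)$. For large $n$ let $T=T_n$ be the largest root of

$$T^p\exp(2T^\beta/\gamma)=n,\qquad\text{that is,}\qquad n\Phi(T)^2=T^{2k+1-2\beta-(\beta-1)_+}. \tag{2.3}$$

With $\eta=c_1T^{-k-1}$, set

$$\lambda_n(t)=\hat K\Big(\frac{t}{(1+\eta)T}\Big)\min\Big\{1,\frac{(1-|t|/T)_+}{\eta}\Big\}.$$

Let $\phi_n(t)=n^{-1}\sum_je^{itY_j}$. Our estimator is

$$\hat\theta_n=\frac1{2\pi}\int(-it)^l\lambda_n(t)\frac{\phi_n(t)}{\phi(t)}\,dt\quad(l\ge0),\qquad \hat\theta_n=\frac12-\frac1\pi\int_0^\infty\frac{\lambda_n(t)}{t}\operatorname{Im}\frac{\phi_n(t)}{\phi(t)}\,dt\quad(l=-1). \tag{2.4}$$

The second formula is the direct inversion used by Dattner, Goldenshluger and Juditsky (2011). We assume:

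**(E1)** $\phi$ has no real zero, and $|\phi(t)|\ge d_0\Phi(t)$ for some $d_0>0$ and all large $t$. If $l=-1$, also $\int_0^1|1-\phi(t)|\,dt/t<\infty$.

**THEOREM 1.** *Assume (E1), and let $c_1>0$ be sufficiently small. There are $c,C>0$ such that, for large $n$,*

$$\sup_{f\in\mathcal C}E_f\big(\hat\theta_n-f^{(l)}(0)\big)^2\le B^2\kappa^2T_n^{-2(k-l)}\big(1-cT_n^{-k-1}+CT_n^{-\beta}\big).$$

For ordinary smooth errors the assumption is:

**(G)** $\phi$ has no real zero, $t^\beta|\phi(t)|\to A\in(0,\infty)$ as $t\to\infty$ for some $\beta>0$, and $\phi$ is continuously differentiable for large $t$ with $\phi'(t)=O(t^{-\beta-1})$.

With $M$ as in (1.5), define $h=h_n$ by

$$nA^2B^2h^{2k+2\beta+1}=M. \tag{2.5}$$

Let $\mathcal D$ be the space of real functions with $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\mathcal D_1=\{g\in\mathcal D:[g]_{m,\alpha}\le1\}$. Let $I^\beta g$ be the function with transform $|t|^{-\beta}\hat g(t)$. With $d\mathsf W$ standard white noise on $\mathbb R$, consider

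$$dZ(x)=I^\beta g(x)\,dx+d\mathsf W(x),\qquad \rho=\inf_\Psi\sup_{g\in\mathcal D_1}E_g\big(\Psi(Z)-g^{(l)}(0)\big)^2. \tag{2.6}$$

Lemma 5.4 shows that $0<\rho<\infty$.

**THEOREM 2.** *Assume (G), $0<\alpha\le1$ and $0\le l\le m$. Then*

$$\limsup_{n\to\infty}h_n^{-2(k-l)}R_n\le\rho B^2.$$

The estimators in the proof are nonlinear functions of finitely many deconvolution kernel statistics.

**EXAMPLE.** Together with the lower bounds of Section 3, Theorem 1 gives the following cases of (1.3).

| Error distribution | Leading term of $R_n/(B^2\kappa^2)$ | Coefficient of $\log\log n/\log n$ |
|---|---|---|
| $N(0,\sigma^2)$, $k\ge1$ | $(\sigma^2/\log n)^{k-l}$ | $(k-l)(k-2)$ |
| Standard Cauchy | $(2/\log n)^{2(k-l)}$ | $2(k-l)(2k-1)$ |
| Standard logistic | $(2\pi/\log n)^{2(k-l)}$ | $2(k-l)(2k-3)$ |

If $\varepsilon\sim N(0,1)$, $l=0$ and $f'$ is Lipschitz with constant $B$, then

$$R_n^{1/2}=\frac{\pi^2B}{8\log n}+O\big((\log n)^{-2}\big).$$

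The sample size needed for root mean squared error $\delta$ is then of exact order $\exp\{\pi^2B/(8\delta)\}$. Gamma and double exponential errors satisfy (G), so (1.5) applies to them.

## 3. Lower bounds

We first explain the supersmooth construction informally. As in Fan (1991), we perturb a heavy-tailed density $f_0$ by a function without low frequencies. To reach the constant $\kappa$, we rescale a nearly extremal function of (2.1) to frequency $T$. It need not be integrable, so we multiply it by a window of length $(\eta T)^{-1}$. This costs a fraction $O(\eta)$ of the risk, and we want $\eta$ small.

Two things limit $\eta$. First, $\Phi$ changes by a constant factor when $T$ changes by the fraction $T^{-\beta}$, so a smaller $\eta$ brings no gain. Second, the perturbation has height $T^{-k}$ and must fit under a density, so its length is at most of order $T^k$. This requires $\eta\gtrsim T^{-k-1}$. The two limits coincide at $k=\beta-1$.

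The rigorous statement uses the following condition.

**(E2)** For all large $t$, $\phi$ is continuously differentiable and $|\phi(t)|+t^{-(\beta-1)_+}|\phi'(t)|\le d_1\Phi(t)$.

**THEOREM 3.** *Under (E2) there is a $C$ such that, for large $n$,*

$$R_n\ge B^2\kappa^2T_n^{-2(k-l)}\big(1-CT_n^{-k-1}-CT_n^{-\beta}\big).$$

For ordinary smooth errors we replace the pair of densities by an arbitrary finite family.

**THEOREM 4.** *Assume (G), $0<\alpha\le1$ and $0\le l\le m$. Then*

$$\liminf_{n\to\infty}h_n^{-2(k-l)}R_n\ge\rho B^2.$$

Combining the four bounds gives the main result.

**THEOREM 5.** (a) *Assume (E1), (E2) and $k\ge\beta-1$. Then (1.3) holds. Moreover, as $\delta\to0$,*

$$\min\{n:R_n\le\delta^2\}\asymp\Big(\frac{B\kappa}\delta\Big)^{p/(k-l)}\exp\Big\{\frac2\gamma\Big(\frac{B\kappa}{\delta}\Big)^{\beta/(k-l)}\Big\}.$$

(b) *Assume (E1), (E2) and $k<\beta-1$. Then there are $c,C>0$ such that, for large $n$,*

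$$R_n=B^2\kappa^2\Big(\frac{\gamma\log n}2\Big)^{-2(k-l)/\beta}(1-\epsilon_n),\qquad c\le\epsilon_n(\log n)^{(k+1)/\beta}\le C.$$

(c) *Assume (G), $0<\alpha\le1$ and $0\le l\le m$. Then (1.5) holds.*

## 4. Discussion

**REMARK 1.** Our hypotheses are not identical to Fan's. His supersmooth lower bound assumes a tail condition on $\varepsilon$, whereas (E2) bounds $\phi'$. Conditions (E1) and (E2) hold for all the supersmooth examples in his table. He also allows different powers of $t$ in the two bounds on $|\phi|$. If (E1) and (E2) hold with different values of $\beta_0$, Theorems 1 and 3 apply separately and still give the leading constant, for every $k$. Condition (G) strengthens his two-sided bound on $t^\beta|\phi(t)|$ to a limit, but needs only one derivative of $\phi$.

**REMARK 2.** For the distribution function, Theorem 1 needs no condition on the tail of $F$, unlike Theorem 3 of Fan (1991). At the level of rates over Sobolev classes, that condition was already removed by Dattner and Reiser (2013).

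**REMARK 3.** The two constants are related: for $\alpha>0$ and $l\ge0$, we have $\rho\to\kappa^2$ as $\beta\to\infty$. In (2.6), the unbiased linear estimator of $\int g^{(l)}K$ gives

$$\rho\le\kappa^2+\frac1{2\pi}\int_{-1}^1|t|^{2\beta+2l}\hat K(t)^2dt.$$

Conversely, take the function $G/(1+C\eta)$ from the proof of Theorem 3, and convolve it with a concentrated Schwartz density of compact spectrum. The result $g$ lies in $\mathcal D_1\cap\mathcal G$, and $g^{(l)}(0)$ can be made arbitrarily close to $\kappa$. Since $\|I^\beta g\|_2\to0$, the two-point bound (5.10) for $\pm g$ gives $\liminf\rho\ge\kappa^2$.

**REMARK 4.** Some questions are not settled here. We have no closed form for $\rho$, or for $\kappa$ when $0<\alpha<1$. Theorem 5(b) gives the order of the second term but not its coefficient. Theorem 5(c) does not cover $\alpha=0$ or $l=-1$.

## 5. Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$, $\eta$ or $f\in\mathcal C$.

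On $[x-1,x+1]$, a density $f\in\mathcal C$ differs by at most $B$ from its Taylor polynomial of degree $m$ at $x$. That polynomial therefore has bounded $L_1$-norm on this interval, and hence bounded coefficients. So $\|f^{(j)}\|_\infty\le C$ for $0\le j\le m$. It follows that the densities $f$ and $f_Y=f*\mu$ are uniformly bounded and equicontinuous.

We use two windows $W$, each satisfying $0\le W\le1=W(0)$ and having spectrum in $[-1,1]$. The first, $W_1$, is the squared modulus of the characteristic function of a $C^\infty$ density supported in $[-\frac12,\frac12]$. It is a Schwartz function, and $\sup_{|y|\ge1}W_1(y)<1$. The second is $W_2(y)=(1+\cos y)/2$.

**LEMMA 5.1.** *Differentiation is a bijection of $\mathcal G$, so $g^{(j)}\in\mathcal G$ is defined for every integer $j$. For $g\in\mathcal G$ and $j\le r$ we have $\|g^{(j)}\|_\infty\le C_j[g]_{r,\alpha}$. In particular $0<\kappa<\infty$. If $r\ge1$, then also*

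$$\|g\|_\infty\le C\min\{\sup g^{(r)},\,-\inf g^{(r)}\}.$$

**PROOF.** Let $\vartheta$ be a real Schwartz function with integral $1$ and spectrum in $[-\frac12,\frac12]$, so that $\vartheta*g=0$ on $\mathcal G$. The function $E(x)=1_{\{x>0\}}-\int_{-\infty}^x\vartheta$ is bounded and rapidly decreasing. Convolution with $E$ preserves $\mathcal G$, and $(E*g)'=E*g'=g$. Thus $\|g^{(j-1)}\|_\infty\le\|E\|_1\|g^{(j)}\|_\infty$. Also

$$\|g^{(r)}\|_\infty=\|g^{(r)}-\vartheta*g^{(r)}\|_\infty\le C[g]_{r,\alpha}.$$

The cosine shows that $\kappa>0$.

For the last claim, let $z=\pm g^{(r)}$ and $z^*=\sup z$. Let $\vartheta_+$ be the density proportional to $W_1(\cdot/2)$. Then $(z^*-z)*\vartheta_+=z^*$, so $z^*\ge0$ and $|z|*\vartheta_+\le2z^*$. Since $\vartheta_+$ is bounded below near $0$, the integral of $|z|$ over any unit interval is at most $Cz^*$. Hence $\|g^{(r-1)}\|_\infty=\|E*z\|_\infty\le Cz^*$, and the claim follows. $\square$

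For $0<\eta\le\frac12$ choose $g\in\mathcal G$ with $[g]_{r,\alpha}\le1$ and $g(0)\ge(1-\eta)\kappa$. Put

$$g_\eta(y)=(1+\eta)^{-r-\alpha}g((1+\eta)y),\qquad w(y)=W(\eta y).$$

The spectrum of $g_\eta$ lies in $\{|t|\ge1+\eta\}$, and that of $w$ in $[-\eta,\eta]$. Therefore

$$[g_\eta]_{r,\alpha}\le1,\qquad g_\eta(0)\ge\max\{\kappa-C\eta,\,c\},\qquad wg_\eta^{(j)}\in\mathcal G\ \text{ for all }j. \tag{5.1}$$

The next lemma says that the room which the window leaves under the Hölder constraint can be filled by another function. It is used for both the upper and the lower bound.

**LEMMA 5.2.** *Let $d\in\{r,m\}$ and $d^*=\lceil d+\alpha\rceil$. There are $c_0,C>0$ such that, if $v\in C_b^\infty$ satisfies*

$$[v]_{d,\alpha}\le\tfrac12\quad\text{and}\quad|v^{(d^*)}|\le c_0(1-w)+\eta,$$

*then $[v\pm wg_\eta^{(r-d)}]_{d,\alpha}\le1+C\eta$.*

**PROOF.** Let $z=\pm g_\eta^{(r)}$. By Leibniz's rule and Lemma 5.1, the $d$th derivative of $\pm wg_\eta^{(r-d)}$ is $wz+e$ with $|e|+|e'|\le C\eta$. So $[e]_{0,\alpha}\le C\eta$, and it suffices to bound $[wz+v^{(d)}]_{0,\alpha}$.

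Suppose $\alpha=0$. Then $r\ge1$. By (5.1) and Lemma 5.1, the closure of the range of $z$ is an interval of length at most $1$ that contains $[-c_0,c_0]$, for a fixed $c_0>0$. By convexity, $wz+v^{(d)}$ stays within $\eta$ of this interval. Its oscillation is thus at most $1+2\eta$.

Suppose $\alpha>0$. Fix $D\ge1$, independent of $\eta$, with $D^\alpha\ge4\|z\|_\infty$, and put $c_0=D^{\alpha-1}$. If $|x-y|>D$, the increments of $wz$ and of $v^{(d)}$ are each at most $|x-y|^\alpha/2$. If $|x-y|\le D$, then $|w'|\le C\eta$ gives

$$|(wz)(x)-(wz)(y)|\le(w(x)+C\eta)|x-y|^\alpha,$$

$$|v^{(d)}(x)-v^{(d)}(y)|\le\{c_0(1-w(x))+C\eta\}|x-y|\le(1-w(x)+C\eta)|x-y|^\alpha.$$

Adding these proves the lemma. $\square$

**LEMMA 5.3.** *There is an even integrable $K$ with $\int K=1$ that satisfies (2.2).*

**PROOF.** We begin with the duality argument of optimal recovery [Micchelli and Rivlin (1977)]. By the Hahn–Banach theorem, the functional $g\mapsto g(0)$ on $\mathcal G$ extends to a linear functional $\Lambda$ on $C_b^\infty$ with $|\Lambda u|\le\kappa[u]_{r,\alpha}$. By averaging we may take $\Lambda$ invariant under reflection.

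Let $u\in C_b^\infty$ have $\|u\|_{C^{r+1}}$ below a small fixed constant. Then $v=\pm(1-w)u$ satisfies the hypotheses of Lemma 5.2 with $d=r$. By (5.1),

$$\kappa-C\eta+\Lambda v\le\Lambda(wg_\eta+v)\le\kappa(1+C\eta).$$

By homogeneity, for both windows and all $u\in C_b^\infty$,

$$|\Lambda((1-w)u)|\le C\eta\|u\|_{C^{r+1}}. \tag{5.2}$$

Put $Nu=u(0)-\Lambda u$. This functional vanishes on $\mathcal G$. If $V$ is a real Schwartz function with $\hat V=1$ on $[-1,1]$, then $u-V*u\in\mathcal G$, so $|Nu|=|N(V*u)|\le C\|u\|_\infty$. On Schwartz functions, $N$ is therefore integration against an even finite signed measure $K$.

Take $W=W_1$ and let $\eta\to0$. By (5.2), $N((1-w)u)\to0$, while $N(wu)\to\int u\,dK$. Thus $Nu=\int u\,dK$ on all of $C_b^\infty$. In particular

$$\hat K(t)=1-\Lambda(\cos(t\,\cdot)).$$

This equals $1$ at $t=0$ and vanishes for $|t|\ge1$, so $K$ has a density. The first inequality of (2.2) now holds on $C_b^\infty$, and it extends to bounded $u\in C^r$ by mollification.

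Finally take $W=W_2$ and $u(y)=\cos y$. Then

$$4(1-w(y))u(y)=2\cos y-\cos((1+\eta)y)-\cos((1-\eta)y),$$

and $\Lambda$ maps the right side to $\hat K(1-\eta)$. By (5.2), $|\hat K(1-\eta)|\le C\eta$ for $\eta\le\frac12$. As $\hat K$ is bounded and even, this proves the second inequality. $\square$

**PROOF OF THEOREM 1.** Put $T'=(1+\eta)T$. By (2.2), $|\hat K(t/T')|\le C(1+\eta-|t|/T)_+$. Hence

$$|\lambda_n(t)|\le C(1-|t|/T)_+,\qquad|\lambda_n(t)-\hat K(t/T')|\le C\eta\,1_{\{||t|-T|\le\eta T\}}. \tag{5.3}$$

*Variance.* Let the lower bound in (E1) hold for $t\ge t_0>0$. Write $\hat\theta_n=n^{-1}\sum_j(L_0+L_1)(Y_j)$, where

$$L_1(y)=\frac1{2\pi}\int_{t_0<|t|\le T}e^{ity}(-it)^l\frac{\lambda_n(t)}{\phi(t)}\,dt.$$

We have $\|L_0\|_\infty\le C$. This is clear for $l\ge0$. For $l=-1$ and $0<t\le t_0$, use

$$\operatorname{Im}(e^{ity}/\phi(t))=\sin ty+O(|1-\phi(t)|),\qquad\lambda_n(t)=\int K(z)\cos(tz/T')\,dz.$$

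The bound then follows from (E1) and the boundedness of the sine integral. It holds uniformly if the integral starts at any point of $(0,t_0)$.

On $[T/2,T]$ we have $\Phi(T)/\Phi(t)\le C\exp\{-cT^{\beta-1}(T-t)\}$. On $[t_0,T/2]$ this ratio is $O(\exp(-cT^\beta))$. So, for $j=1,2$,

$$\int_{t_0}^T\Big(\frac{t^l(1-t/T)}{\Phi(t)}\Big)^jdt\le C\Big(\frac{T^{l-\beta}}{\Phi(T)}\Big)^jT^{1-\beta}.$$

As in Butucea and Tsybakov (2008), we take the better of two bounds. By (5.3) and Parseval's identity,

$$EL_1(Y)^2\le\min\{\|f_Y\|_\infty\|L_1\|_2^2,\ \|L_1\|_\infty^2\}\le C\Phi(T)^{-2}T^{2l+1-3\beta-(\beta-1)_+}.$$

By (2.3), $\operatorname{var}\hat\theta_n\le CT^{-2(k-l)-\beta}$.

*Bias.* The mean of $\hat\theta_n$ is (2.4) with $\hat f$ in place of $\phi_n/\phi$. For $l=-1$ the integral is understood as improper at $0$, and the interchange is justified by the uniform bound above.

If we further replace $\lambda_n(t)$ by $\hat K(t/T')$, the expression becomes $\int f^{(l)}(y/T')K(y)\,dy$. This follows from Fourier inversion, or from the Gil-Pelaez inversion formula when $l=-1$. By (2.2), this integral is within $B\kappa T'^{-(k-l)}$ of $f^{(l)}(0)$. Since $|\hat f|\le1$, (5.3) shows that the replacement changes the mean by at most $CT^{l+1}\eta^2$. The absolute bias is therefore at most

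$$B\kappa T^{-(k-l)}\{(1+\eta)^{-(k-l)}+CT^{k+1}\eta^2\}=B\kappa T^{-(k-l)}\{(1+\eta)^{-(k-l)}+Cc_1\eta\},$$

where $C$ does not depend on $c_1$. If $Cc_1<(k-l)/2$, the last factor is at most $1-cT^{-k-1}$ for large $n$. Squaring and adding the variance finishes the proof. $\square$

For Theorems 2 and 4, let $\alpha>0$ and $l\ge0$, and abbreviate $[\,\cdot\,]=[\,\cdot\,]_{m,\alpha}$. Put

$$\|g\|_H^2=\frac1{2\pi}\int|t|^{-2\beta}|\hat g|^2,\qquad\|\psi\|_*^2=\frac1{2\pi}\int|t|^{2\beta}|\hat\psi|^2.$$

Let $H$ be the completion of $\mathcal D$ in the first norm. The second norm is dual to the first under the pairing $\int g\psi$.

Let $J=\lceil\beta\rceil+m+1$. Fix $b_0,\dots,b_J\in C_c^\infty(2,3)$ with $\int x^ib_j(x)\,dx=1_{\{i=j\}}$ for $0\le i,j\le J$. By Taylor's formula,

$$\Big|g^{(j)}(0)-j!\int gb_j\Big|\le C\qquad(0\le j\le m,\ [g]\le1). \tag{5.4}$$

Call a compactly supported function *balanced* if its moments of orders $0,\dots,J$ vanish. Let $u$ be balanced and supported in a fixed interval. Subtracting the Taylor polynomial of $e^{itx}$ gives $|\hat u(t)|\le C|t|^{J+1}\|u\|_{(-\beta)}$ for $|t|\le1$, where $\|\cdot\|_{(-\beta)}$ is the usual Sobolev norm of order $-\beta$. For such $u$, therefore,

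$$\|u\|_H\le C\|u\|_{(-\beta)}\le C\|u\|_\infty. \tag{5.5}$$

**LEMMA 5.4.** *For finite $\Theta\subset\mathcal D_1$, let $\rho(\Theta)$ be the minimax risk in (2.6) over $\Theta$. Then $\rho=\sup_\Theta\rho(\Theta)$ and $0<\rho<\infty$.*

**PROOF.** By the minimax theorem for finite parameter sets, $\rho(\Theta)$ is the Bayes risk of a least favourable prior and is attained by its posterior mean.

Estimating $l!\int gb_l$ linearly and without bias gives $\rho<\infty$, by (5.4). The laws $P_g$ of $Z$ are mutually equivalent, so two points give $\rho>0$.

Let $\rho'=\sup_\Theta\rho(\Theta)\le\rho$, and consider the sets

$$\{\Psi\in L_2(P_0):E_g(\Psi-g^{(l)}(0))^2\le\rho'\},\qquad g\in\mathcal D_1.$$

They are convex, and closed by Fatou's lemma, hence weakly closed. The set for $g=0$ is a ball, hence weakly compact. Any finitely many of them intersect, so all of them do. Thus $\rho\le\rho'$. $\square$

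Put $a(g)=\max_{0\le j\le m}|g^{(j)}(0)|$ and $\mathcal H_a=\{g\in C^m:[g]\le1,\ a(g)\le a\}$. Functions in $\mathcal H_a$ need not belong to $H$. The next lemma localizes them while almost preserving both the Hölder constant and the noise level. Reducing operator norms by convex combinations is a device from Banach space theory; see Godefroy and Saphar (1988).

**LEMMA 5.5.** *Let $a\ge1$ and $\delta>0$. There is an integral operator $S$, with kernel in $C_c^\infty(\mathbb R^2)$ and with balanced images, such that*

$$\|S\|_{H\to H}\le1+\delta,\qquad[Sg]\le1+\delta,\qquad|(Sg)^{(l)}(0)-g^{(l)}(0)|\le\delta\qquad(g\in\mathcal H_a).$$

**PROOF.** Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put

$$Ug=\chi g-\sum_{i=0}^Jb_i\int y^i\chi(y)g(y)\,dy,\qquad U_Rg(x)=\big(U(g(R\,\cdot))\big)(x/R).$$

Then $U_Rg$ is balanced, equals $g$ on $[-R,R]$, and vanishes outside $[-3R,3R]$. Let $\omega_j$ be a $C^\infty$ density supported in $[-2^{-j},2^{-j}]$, and put $S_jg=\omega_j*U_{2^j}g$. Each $S_j$ has a kernel in $C_c^\infty(\mathbb R^2)$ and balanced images.

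*The norm on $H$.* The operator $U$ is bounded for $\|\cdot\|_{(-\beta)}$, and $\|g\|_{(-\beta)}\le\|g\|_H$. By (5.5), $U$ is bounded on $H$. By scaling, every $U_R$ has the same norm.

A function $g\in\mathcal D$ is a Schwartz function all of whose moments vanish. Hence $(U-I)(g(R\,\cdot))$ has vanishing moments up to order $J$, and is $O(R^{-N})$ in every Schwartz seminorm for every $N$. Rescaling costs only a power of $R$, so $U_Rg\to g$ in $H$. It follows that $S_j\to I$ strongly on $H$. Each $S_j$ is compact, by (5.5) and the Arzelà–Ascoli theorem.

Let $\Pi_j$ be finite-rank orthogonal projections tending strongly to $I$. The sequence $S_j-\Pi_j$ is bounded and tends strongly to $0$. It therefore tends weakly to $0$ in the space of compact operators, whose dual is the trace class. By Mazur's lemma, every tail of the sequence has a finite convex combination of norm at most $\delta$. Averaging $N$ such combinations with disjoint index sets gives, for any $N$ and $j_0$, a finite convex combination

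$$S=\sum_{j\ge j_0}\nu_jS_j,\qquad\max_j\nu_j\le1/N,\qquad\|S\|_{H\to H}\le1+\delta.$$

*The Hölder constant.* Let $g\in\mathcal H_a$ and $R=2^j$ with $j\ge j_0$, where $j_0\ge1$ and $2^{j_0\alpha}\ge a$. Taylor's formula gives $|g^{(i)}|\le CR^{k-i}$ on $[-3R,3R]$ for $0\le i\le m$. By scaling,

$$[S_jg]\le C,\qquad\|(S_jg)^{(m)}\|_\infty\le CR^\alpha.$$

Fix $x\neq y$ with $|y|\le|x|$, and let $Q_j$ be the $\alpha$-Hölder quotient of $(S_jg)^{(m)}$ at this pair.

- If $R\ge2|x|$, then $S_jg=\omega_j*g$ near both points, so $Q_j\le1$.
- If $R<|x|/8$, then $S_jg$ is supported in $(-|x|/2,|x|/2)$. Either $Q_j=0$ or $|x-y|\ge|x|/2$, so $Q_j\le C(R/|x|)^\alpha$.
- At most four indices remain, and for them $Q_j\le C$.

Summing the geometric series gives $\sum_j\nu_jQ_j\le1+C/N$, which is at most $1+\delta$ for large $N$.

Finally, $(S_jg)^{(l)}(0)=(\omega_j*g^{(l)})(0)$ tends to $g^{(l)}(0)$ uniformly on $\mathcal H_a$. A large $j_0$ gives the last assertion. $\square$

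The rescaling in the next proof is that of Donoho and Low (1992) and Low (1992). A factor analogous to $M$ appears in Korostelev and Nussbaum (1999), for direct observations under sup-norm loss.

**PROOF OF THEOREM 2.** Put $g_f(y)=f(hy)/(Bh^k)$ and $\sigma_f^2=f_Y(0)/M$. Then $[g_f]\le1$ and $\sigma_f^2\le1$.

*Step 1: kernel statistics.* For real $\psi\in C_c^\infty$ define

$$\hat V_\psi(t)=\frac{Ah^\beta\hat\psi(t)}{\phi(-t/h)},\qquad\xi_\psi=\frac{V_\psi(Y/h)}{ABh^{k+\beta+1}}.$$

Fourier inversion gives $E\xi_\psi=\int g_f\psi$. By (G), $|\hat V_\psi|\le C(1+|t|)^\beta|\hat\psi|$. Hence $\|V_\psi\|_\infty\le C$, and $\int V_\psi V_{\tilde\psi}\to\langle\psi,\tilde\psi\rangle_*$ by dominated convergence.

For any cutoff $\chi_0\in C_c^\infty(\mathbb R\setminus\{0\})$, (G) shows that the derivative of $\chi_0\hat V_\psi$ stays bounded as $h\to0$. The remainder $(1-\chi_0)\hat V_\psi$ can be made small in $L_2$, uniformly in $h$. By Parseval's identity,

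$$\lim_{R\to\infty}\limsup_{h\to0}\int_{|y|>R}V_\psi^2=0.$$

Using (2.5) and the equicontinuity and boundedness of the $f_Y$, we obtain, uniformly in $f$,

$$\frac1n\operatorname{cov}(\xi_\psi,\xi_{\tilde\psi})=\frac1M\int V_\psi(y)V_{\tilde\psi}(y)f_Y(hy)\,dy+O(h^{2\beta+1})=\sigma_f^2\langle\psi,\tilde\psi\rangle_*+o(1). \tag{5.6}$$

Also $|\xi_\psi|/n\le Ch^{k+\beta}\to0$. So centred averages of finitely many $\xi_\psi$ over a fixed fraction of the sample have bounded fourth moments and satisfy the Lindeberg condition, uniformly in $f$.

*Step 2: a pilot polynomial.* Fix $0<\delta<\frac12$. Let $\bar\xi'_\psi$ be the average over the first $\lfloor\delta n\rfloor$ observations, and $\bar\xi''_\psi$ the average over the others. Put

$$P(y)=\sum_{j=0}^m\bar\xi'_{b_j}y^j,\qquad g=g_f-P.$$

Then $[g]\le1$, and $\int gb_j=E\bar\xi'_{b_j}-\bar\xi'_{b_j}$ for $j\le m$. By (5.4), $Ea(g)^4\le C_\delta$ for large $n$. Choose $a\ge1$ with $49C_\delta/a^2\le\delta$. From the first subsample we also form a uniformly consistent estimator $\hat\sigma^2\in[0,1]$ of $\sigma_f^2$, using a histogram.

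*Step 3: a finite Gaussian problem.* Let $\tilde S=(1-\delta)S$, where $S$ is given by Lemma 5.5 for $a$ and $\delta/2$. Then $\|\tilde S\|_{H\to H}^2\le1-\delta$, and $[u]\le1-\delta/2$ for $u\in\tilde S\mathcal H_a$.

The functions in $\tilde S\mathcal H_a$ are balanced, have a common compact support, and are bounded in every $C^N$. By (5.5), they form a totally bounded set for the norm $\|u\|_H+[u]+|u^{(l)}(0)|$. Each of them is a limit in this norm of elements of $\mathcal D_1$, obtained by cutting off $\hat u$ smoothly near $0$ and $\infty$. So for every $\epsilon\in(0,1)$ there is a finite $\epsilon$-net $\Theta\subset\mathcal D_1$.

Let $e_1,\dots,e_d$ be an $H$-orthonormal basis of the span of $\Theta$, and put $z(u)=(\langle u,e_i\rangle_H)_{i\le d}$. Over $\Theta$, experiment (2.6) reduces by sufficiency to observing $z(u)+\mathcal N$ with $\mathcal N\sim N(0,I_d)$. Its minimax estimator $\Psi$ is a posterior mean. It is therefore continuous and satisfies $|\Psi|\le a+2$.

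The total variation distance between $N(z,I_d)$ and $N(z',I_d)$ is at most $|z-z'|$. Taking $\epsilon$ small, we get

$$E\{\Psi(z(u)+\mathcal N)-u^{(l)}(0)\}^2\le\rho+Ca^2\epsilon\le\rho+\delta\qquad(u\in\tilde S\mathcal H_a). \tag{5.7}$$

*Step 4: the estimator.* Since $\tilde S$ has a smooth compactly supported kernel, there are $\psi_i\in C_c^\infty$ with $\langle\tilde Su,e_i\rangle_H=\int u\psi_i$ for all continuous $u$. By duality and the bound on $\|\tilde S\|$, the matrix $\Gamma=(\langle\psi_i,\psi_j\rangle_*)$ satisfies $\Gamma\le(1-\delta)I_d$. Define

$$\mathcal Z=\Big(\bar\xi''_{\psi_i}-\int P\psi_i\Big)_{i\le d}+\Big(I_d-\frac{\hat\sigma^2\Gamma}{1-\delta}\Big)^{1/2}\mathcal N,\qquad\hat\theta=Bh^{k-l}\Big\{P^{(l)}(0)+\frac{\Psi(\mathcal Z)}{1-\delta}\Big\},$$

where $\mathcal N$ is independent of the data. Averaging over $\mathcal N$ removes the randomization without increasing the risk. The error of $\hat\theta$, divided by $Bh^{k-l}$, is $\Psi(\mathcal Z)/(1-\delta)-g^{(l)}(0)$.

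By (5.6) and the central limit theorem, the conditional law of $\mathcal Z-z(\tilde Sg)$ given the first subsample tends weakly to $N(0,I_d)$, in probability and uniformly in $f$. On the event $\{a(g)\le a\}$, the vector $z(\tilde Sg)$ lies in a fixed bounded set. Since $\Psi$ is bounded and continuous, (5.7) and Lemma 5.5 show that this event contributes at most

$$\Big\{\frac{(\rho+\delta)^{1/2}}{1-\delta}+\delta\Big\}^2+o(1)$$

to the normalized risk. On its complement the normalized error is at most $7a(g)$ in absolute value, which contributes at most $49C_\delta/a^2\le\delta$. Let $n\to\infty$ and then $\delta\to0$. $\square$

For the lower bounds, fix a density $f_*\in C_b^\infty$ that is constant on $[-1,1]$ and satisfies $f_*(x)\ge c/(1+x^2)$. Since $\mu$ gives mass at least $\frac12$ to some bounded interval, for $0<s\le1$ we have

$$f_0(x)\ge\frac{cs}{1+s^2x^2}\ \text{ for all }x\quad\Longrightarrow\quad(f_0*\mu)(x)\ge\frac{c's}{1+s^2x^2}\ \text{ for all }x, \tag{5.8}$$

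with $c'$ independent of $s$.

**PROOF OF THEOREM 3.** With constants $C_1$ and $s_0\le1$ to be chosen, put

$$\eta=\max\{T^{-\beta},C_1T^{-k-1}\},\qquad b=\eta T,\qquad s=\min\{s_0,b\}.$$

Use the window $W_1$, and let $G=wg_\eta^{(-l)}$. This is a Schwartz function in $\mathcal G$, so $\int G=0$. Let $B'=B/(1+C\eta)$, with $C$ from Lemma 5.2. For large $n$ we have $\eta\le\frac12$ and $B'\ge B/2$. Define

$$f_0(x)=sf_*(sx),\qquad\Delta(x)=B'T^{-k}G(Tx),\qquad f_\pm=f_0\pm\Delta.$$

*The pair belongs to $\mathcal C$.* By Lemma 5.1,

$$|\Delta(x)|\le CT^{-k}/(1+b^2x^2). \tag{5.9}$$

We have $s\le b$, and $s\ge C_1T^{-k}$ for large $n$. A large $C_1$ thus gives $|\Delta|\le f_0$, so $f_\pm$ are densities.

Put $v(y)=T^kf_0(y/T)/B'$ and $d^*=\lceil k\rceil\ge1$. Then $[v]_{m,\alpha}\le Cs_0$ and $|v^{(d^*)}|\le Cs_0$. Moreover, $v^{(d^*)}(y)=0$ unless $|y|\ge T/s\ge1/\eta$, and there $1-w(y)\ge c$. For small $s_0$, Lemma 5.2 with $d=m$ gives

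$$[f_\pm]_{m,\alpha}=B'[v\pm G]_{m,\alpha}\le B.$$

*Separation.* For $l\ge0$, Leibniz's rule and Lemma 5.1 give $G^{(l)}(0)=g_\eta(0)+O(\eta)$. The same holds for $l=-1$, because

$$\int_{-\infty}^0wg_\eta'=g_\eta(0)-w'(0)g_\eta^{(-1)}(0)+\int_{-\infty}^0w''g_\eta^{(-1)}.$$

By (5.1), the two values of the functional differ by $2\theta$, where $\theta\ge B\kappa T^{-(k-l)}(1-C\eta)$.

*Distance.* Let $q=f_0*\mu$, $D=\Delta*\mu$ and $\mathcal I=\int D^2/q$. Write $e=(\beta-1)_+$. The transform $\hat D=\hat\Delta\phi$ vanishes on $[-T,T]$, and both $\Phi(t)$ and $t^e\Phi(t)$ decrease for large $t$. By (E2) and Parseval's identity,

$$\|D\|_2\le C\Phi(T)\|\Delta\|_2,\qquad\|xD\|_2\le C\Phi(T)\big(\|x\Delta\|_2+T^e\|\Delta\|_2\big).$$

By (5.9), $\|\Delta\|_2^2\le CT^{-2k}/b$ and $\|x\Delta\|_2^2\le CT^{-2k}/b^3$. Using (5.8) and $s\le b$, we get

$$\mathcal I\le C\big(s^{-1}\|D\|_2^2+s\|xD\|_2^2\big)\le C\Phi(T)^2T^{-2k}\Big(\frac1{sb}+\frac sbT^{2e}\Big).$$

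Now $b\ge T^{1-\beta}$, $s\ge s_0T^{-e}$ and $s/b\le\min\{1,T^{\beta-1}\}$. Both terms in the last bracket are therefore $O(T^{\beta-1+e})$. By (2.3), $n\mathcal I\le CT^{-\beta}$.

*The two-point bound.* Let $p_\pm$ be the joint densities of the sample under $f_\pm$. The Bayes risk for equal weights is

$$\theta^2\int\frac{2p_+p_-}{p_++p_-}\ge\theta^2\Big(\int\sqrt{p_+p_-}\Big)^2, \tag{5.10}$$

where we used the Cauchy–Schwarz inequality. Furthermore,

$$\int\sqrt{p_+p_-}=\Big(\int q\sqrt{1-D^2/q^2}\Big)^n\ge1-n\mathcal I.$$

Hence $R_n\ge B^2\kappa^2T^{-2(k-l)}(1-C\eta-CT^{-\beta})$, which is the assertion. $\square$

**PROOF OF THEOREM 4.** Fix $\tau\in(0,1)$ and a finite $\Theta\subset\mathcal D_1$. Mollify a density that nearly attains $M$, and mix it with a small multiple of $sf_*(s\,\cdot)$, where $s$ is small. This gives a density $f_0\in C_b^\infty$ with

$$[f_0]<B,\qquad f_0(x)\ge c/(1+x^2),\qquad q(0)>\tau^2M,\quad\text{where }q=f_0*\mu. \tag{5.11}$$

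If $\alpha=1$, we can also arrange that $f_0^{(m+1)}(0)=0$, as follows. Take a narrow smooth bump with values in $[0,1]$ and value $1$ at $0$. Cancel its moments up to order $m+1$ using the $b_j$, and integrate $m+1$ times. For any $\epsilon\in(0,1)$ this produces $Q\in C_c^\infty(-3,3)$ with

$$\int Q=0,\qquad Q^{(m+1)}(0)=1,\qquad-\epsilon\le Q^{(m+1)}\le1.$$

Subtract $f_0^{(m+1)}(0)\,b^{m+1}Q(x/b)$ from $f_0$. On $[-3b,3b]$, the new derivative of order $m+1$ is at most $(1+\epsilon)|f_0^{(m+1)}(0)|+O(b)$ in absolute value. So (5.11) persists for small $\epsilon$ and $b$.

For $g\in\Theta$ put $f_g=f_0+\tau Bh^kg(\cdot/h)$. For small $h$ this is a density, and we claim that it lies in $\mathcal C$.

- If $\alpha<1$, the Hölder quotient of $f_0^{(m)}$ is $o(1)$ for $|x-y|\le\sqrt h$, and that of the perturbation is $o(1)$ for $|x-y|>\sqrt h$.
- If $\alpha=1$, then $f_0^{(m+1)}=o(1)$ on $|x|\le\sqrt h$, and the corresponding derivative of the perturbation is $o(1)$ elsewhere.

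In both cases $[f_g]\le\max\{[f_0],\tau B\}+o(1)<B$.

The likelihood ratio of one observation with respect to $f_0$ is $1+\zeta_g(Y)$, where

$$\zeta_g(y)=\frac{\tau ABh^{k+\beta}u_g(y/h)}{q(y)},\qquad\hat u_g(t)=\frac{\hat g(t)\phi(t/h)}{Ah^\beta}.$$

By (G), $\hat u_g$ and its derivative stay bounded, with a fixed compact support. Hence $\|u_g\|_\infty+\|yu_g\|_2\le C$, and $\int u_gu_{\tilde g}\to\langle g,\tilde g\rangle_H$. By (5.8),

$$\int_{|y|>R}\frac{u_g(y)^2}{q(hy)}\,dy\le C(R^{-2}+h^2). \tag{5.12}$$

So under $f_0$ we have $E\zeta_g=0$ and

$$nE\zeta_g\zeta_{\tilde g}=\tau^2M\int\frac{u_g(y)u_{\tilde g}(y)}{q(hy)}\,dy\longrightarrow\tau_1^2\langle g,\tilde g\rangle_H,\qquad\tau_1^2=\frac{\tau^2M}{q(0)}<1.$$

The Lindeberg condition holds. Indeed, $\zeta_g\to0$ uniformly on $[-1,1]$, and (5.12) with $R=1/h$ gives $nE\zeta_g^21_{\{|Y|>1\}}\to0$. The likelihood ratios $L_g$ of the whole sample therefore satisfy

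$$\log L_g=\sum_{j=1}^n\zeta_g(Y_j)-\tfrac12\tau_1^2\|g\|_H^2+o_P(1).$$

They converge jointly in law to the likelihood ratios of (2.6) with the signal multiplied by $\tau_1$.

Let $\pi$ be least favourable for $\rho(\Theta)$. The Bayes risk for estimating $g^{(l)}(0)$ from the sample is

$$E_{f_0}\min_{x\in\mathbb R}\sum_{g\in\Theta}\pi_gL_g\,(x-g^{(l)}(0))^2.$$

The integrand is a nonnegative continuous function of $(L_g)$. The lower limit of this risk is thus at least the Bayes risk in the limit experiment. That is at least $\rho(\Theta)$, because $\tau_1<1$ amounts to adding noise.

Since $f_g^{(l)}(0)=f_0^{(l)}(0)+\tau Bh^{k-l}g^{(l)}(0)$, we obtain

$$\liminf_{n\to\infty} h^{-2(k-l)}R_n\ge\tau^2B^2\rho(\Theta).$$

Let $\tau\to1$ and apply Lemma 5.4. $\square$

**PROOF OF THEOREM 5.** Taking logarithms in (2.3) gives

$$T_n^\beta=\frac\gamma2\Big\{\log n-\frac p\beta\log\log n+O(1)\Big\}. \tag{5.13}$$

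If $k\ge\beta-1$, Theorems 1 and 3 give $R_n=B^2\kappa^2T_n^{-2(k-l)}(1+O(T_n^{-\beta}))$. With (5.13) this is (1.3). The same estimate can be written as

$$\big(B\kappa/R_n^{1/2}\big)^{\beta/(k-l)}=T_n^\beta+O(1).$$

A bounded change in $T^\beta$ changes $n=T^p\exp(2T^\beta/\gamma)$ by a bounded factor. This proves the statement on sample size, and hence (a).

If $k<\beta-1$, then $T_n^{-\beta}$ and $\log\log n/\log n$ are both $o(T_n^{-k-1})$. Part (b) follows from Theorems 1 and 3 and (5.13).

Part (c) follows from Theorems 2 and 4 and (2.5). $\square$
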